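# Edges, corners and the variance matrix in classical measurement error models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $p\ge2$ covariates are measured once, with correlated Gaussian errors whose variance matrix is unknown, and that no auxiliary data exist. The error-free covariates have an unknown density that is $s$-Hölder and bounded away from zero on an unknown rectangle. We determine the minimax rate for each entry of the matrix, simultaneously for all sample sizes $n$ and noise levels $\sigma\le1$. Error variances are learned from the edges of the support, and error correlations only from its corners. The variances can be estimated with vanishing relative error if and only if $n\sigma\to\infty$, and the correlations consistently if and only if $n\sigma^2\to\infty$.

We then consider regression models defined by smooth estimating equations. If $\sigma=o\{n^{-1/(2s+4)}(\log n)^{3/2}\}$, simulation-extrapolation with the estimated matrix and an extrapolant of degree above $s/2$ is asymptotically equivalent to the estimator computed from error-free data. Beyond this threshold no method achieves such an equivalence uniformly, even for the variance matrix of the covariates. For sub-exponential errors of unknown law, the equivalence remains attainable when $\sigma\le n^{-1/(2s+4)-\varepsilon}$.

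**MSC2020 subject classifications:** Primary 62G05, 62C20; secondary 62H12, 62J12.

**Keywords and phrases:** Errors-in-variables, correlated measurement errors, minimax rates, small noise, simulation-extrapolation.

## 1. Introduction

Covariates recorded by one instrument tend to carry correlated errors. Methods that remove the resulting bias, such as regression calibration, corrected scores and simulation-extrapolation (SIMEX) [4], take the variance matrix of these errors as an input; see [3]. Often each subject is measured only once, and there are no validation data or instruments. All that is observed of the covariates is then an i.i.d. sample $W_1,\dots,W_n$ from
$$W=X+U,\qquad U\sim N_p(0,\Sigma),\tag{1.1}$$
where $X$ and $U$ are independent, and both $\Sigma$ and the law of $X$ are unknown.

For $p=1$, [13] showed that a restriction on the support of $X$ identifies the error variance, and [1] built an estimator from Bernstein polynomials. Kekeç and Van Keilegom [8] proved identifiability for $p=2$ with correlated errors, and proposed a likelihood estimator for rectangular supports. Their asymptotic theory fixes the polynomial degree and describes convergence to a pseudo-true value. It leaves two findings of their simulations unexplained. The error correlation is estimated far less accurately than the error variances. Nevertheless, SIMEX behaves much the same with the estimated matrix as with the true one.

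The second finding is surprising, because the known rates are very slow. Logarithmic rates for an unknown noise variance were obtained in [11, 2] and, for densities with a jump at an endpoint, in [9]. For an arbitrary signal on a bounded interval, the minimax error is of order $\log\log n/\log n$ [10]. Recently [12] studied an unknown covariance matrix, and obtained faster rates when the signal has an isolated atom. All these results hold the noise level fixed.

We study the sample size and the noise level $\sigma$ jointly, for a density that is $s$-Hölder and bounded away from zero on an unknown rectangle. There are three main results.

First, we find the minimax rate for every entry of $\Sigma$, for all $n$ and all $\sigma\le1$ (Theorem 2.1). For small noise, the effective sample size is $n\sigma$ for a variance and $n\sigma^2$ for a correlation. These are the numbers of observations near an edge and near a corner. The gap is caused by the rectangle: on a triangle with known edge directions, the whole matrix can be estimated at the faster rate (Corollary 2.1).

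Second, we find the noise level up to which auxiliary data are unnecessary for a general-purpose correction (Theorem 5.1). It is
$$\sigma_n^*=n^{-1/(2s+4)}(\log n)^{3/2}.\tag{1.2}$$
If $\sigma=o(\sigma_n^*)$, SIMEX with the estimated matrix and an extrapolant of degree above $s/2$ reproduces the error-free estimator to first order, for smooth estimating equations. Otherwise no method does so uniformly, even for $\operatorname{Var}(X)$. In comparison, the naive estimator generally needs $\sigma=o(n^{-1/4})$.

Third, the exponent in (1.2) does not depend on normality. For sub-exponential errors of unknown law, a corrected estimator reproduces the error-free one whenever $\sigma\le n^{-1/(2s+4)-\varepsilon}$ (Theorem 5.2).

Several ingredients come from earlier work. Asymptotics with shrinking errors go back to [16], and were applied to boundary estimation in [7]. The use of sharp edges to calibrate a blur is familiar in imaging [6], and the use of empirical transforms to estimate a noise variance is found in [11, 2]. Lower bounds by moment matching follow, among others, [17, 10]. The corrected estimating function of Theorem 5.2 is that of [5], where the error moments are identified through overidentifying restrictions such as instruments. Here they are obtained from the covariates alone.

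Section 2 states the rates. Section 3 constructs the estimators, and Section 4 proves the lower bounds. Regression is treated in Section 5, and Section 6 discusses limitations and open questions.

## 2. Minimax rates

Fix $p\ge2$, $s>0$ and $M\ge2$. We write $|x|$ for the $\ell_1$ norm of a vector or multi-index. For a matrix or a polynomial, $\|\cdot\|$ is the sum of the absolute values of its entries or coefficients.

Let $\mathcal F$ be the class of densities supported on a rectangle $\prod_j[b_j,b_j+a_j]$, with $b\in\mathbb R^p$ and $1/M\le a_j\le M$, that satisfy the following on that rectangle:

* the density is at least $1/M$;
* its derivatives of order less than $s$ are bounded by $M$;
* its derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

Let $\mathcal S(\sigma)$ be the set of positive semi-definite matrices with diagonal entries in $[\sigma^2/M,M\sigma^2]$.

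Put $\omega(x)=\sqrt x$ for $x\le1$ and $\omega(x)=\log^2(ex)$ for $x>1$. For $q\in\{1,2\}$ define
$$L_q=\log(e+n\sigma^{2s+q}),\qquad h_q=\frac{\omega(\sigma^2L_q)}{L_q^2},\qquad r_q=\min\Big\{\sigma^2,\ \frac{\sigma^2}{\sqrt{n\sigma^q}}+h_q^{s+2}\Big\}.$$
The function $\omega$ is increasing and $\omega(x)/x^2$ is decreasing. It follows that $r_1\le r_2$. We also have $\sigma L_q^{-2}\le h_q\le4\sigma L_q^{-3/2}$.

**Theorem 2.1.** *Let $q=1$ if $j=k$ and $q=2$ if $j\ne k$. There are constants $c=c(p,s,M)>0$ and $C=C(p,s,M,\varepsilon)$ such that, for all $\varepsilon\in(0,1)$, $n\ge1$ and $0<\sigma\le1$,*
$$\inf_{\hat\Sigma}\sup_{\mathcal F\times\mathcal S(\sigma)}P\big(|\hat\Sigma_{jk}-\Sigma_{jk}|>Cr_q\big)\le\varepsilon,\qquad \inf_{\hat\Sigma}\sup_{\mathcal F\times\mathcal S(\sigma)}P\big(|\hat\Sigma_{jk}-\Sigma_{jk}|\ge cr_q\big)\ge\frac14 .$$
*The same statements hold for the correlation $\rho_{jk}$, $j\neq k$, with $r_2/\sigma^2$ in place of $r_q$.*

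The theorem contains four regimes.

| Regime | Order of $r_q$ |
|---|---|
| $n\sigma^q\le1$ | $\sigma^2$ |
| $n\sigma^{2s+q}\le1\le n\sigma^q$ | $\sigma^2(n\sigma^q)^{-1/2}$ |
| $n\sigma^{2s+q}\ge1$ and $\sigma^2L_q\le1$ | $(\sigma L_q^{-3/2})^{s+2}$ |
| $n\sigma^{2s+q}\ge1$ and $\sigma^2L_q>1$ | $\{\log(e\sigma^2L_q)/L_q\}^{2s+4}$ |

In particular, $r_q/\sigma^2\to0$ if and only if $n\sigma^q\to\infty$. For fixed $\sigma$, every entry has rate $(\log\log n/\log n)^{2s+4}$, so that analysis cannot distinguish variances from correlations.

As an illustration, the first simulation design in [8] has $n=500$, side lengths $(2,3)$ and error standard deviations $(0.14,0.28)$. The effective sample sizes $n\sigma_j/a_j$ are about 35 and 47, whereas $n\sigma_1\sigma_2/(a_1a_2)$ is about 3. The reported standard errors are 14% to 19% of the true value for the $\sigma_j$, and 0.26 to 0.41 for $\rho$.

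The slower rate for the correlation disappears on other polygons.

**Corollary 2.1.** *Let $p=2$, and let $X$ have a positive $s$-Hölder density on a closed convex polygon with at least three pairwise non-parallel edges of known directions. Then the upper bound of Theorem 2.1 holds with $r_1$ for every entry of $\Sigma$, with a constant that also depends on the polygon and on the bounds for the density.*

Thus, if $n\sigma\to\infty$ and $n\sigma^2\to0$, the error correlation can be estimated consistently on a triangle but not on a rectangle.

## 3. Estimation

We estimate $\Sigma_{jj}$ from one coordinate of $W$ and $\Sigma_{jk}$ from two. In this section $X$, $U$ and $W$ therefore denote subvectors of dimension $q$. Only one corner of the support is used, through the following condition.

**(E)** The law $\mu$ of $X-b$ is concentrated on $[0,M_1]^q$. On $[0,1/M_1]^q$ it has a density $f$ with $|f(x)-T(x)|\le M_1|x|^s$, where $T$ is a polynomial of degree less than $s$ with $\|T\|\le M_1$ and $T(0)\ge1/M_1$.

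By Taylor's theorem, every marginal of a density in $\mathcal F$ satisfies (E) with some $M_1=M_1(p,s,M)$. Let $\Theta$ be the set of $\theta=(b,\mu,\Sigma)$ satisfying (E) and $\Sigma_{jj}\le M\sigma^2$ for all $j$. Constants $c,C$ may change from line to line, and never depend on $n$, $\sigma$ or $\theta$.

The Laplace transform of $W$ is
$$\Lambda_\theta(z)=Ee^{-z^\top W}=e^{-b^\top z+z^\top\Sigma z/2}F(z),\qquad F(z)=\int e^{-z^\top x}\mu(dx).$$
Its empirical version is $\hat\Lambda(z)=n^{-1}\sum_le^{-z^\top W_l}$. Let $z=\tau\zeta$ with $\zeta\in[1,8]^q$ and $\tau\ge1$. Integrating $T(x)=\sum_\gamma T_\gamma x^\gamma$ term by term gives
$$z_1\cdots z_q\,F(z)=\sum_{|\gamma|<s}\gamma!\,T_\gamma z^{-\gamma}+O(\tau^{-s}),\tag{3.1}$$
because the mass outside $[0,1/M_1]^q$ contributes an exponentially small amount. Since $T(0)\ge1/M_1$, there is a $\tau_0\geq 1$ such that for $\tau\ge\tau_0$,
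$$\log\{z_1\cdots z_q\Lambda_\theta(z)\}=-b^\top z+\tfrac12z^\top\Sigma z+\sum_{|\gamma|<s}t_\gamma z^{-\gamma}+O(\tau^{-s})\tag{3.2}$$
for some coefficients $t_\gamma$. The error enters through positive powers of $z$ and the density through the remaining powers, so a linear contrast separates them.

Fix $N\ge2$; we take $N=2$ except in Theorem 5.2. The monomials $\zeta^\gamma$ with $1\le|\gamma|\le N$ and $\zeta^{-\gamma}$ with $0\le|\gamma|<s$ are linearly independent on $[1,2]^q$. We can therefore fix finitely many distinct points $\zeta_i\in[1,2]^q$ and weights $w_{\alpha,i}$ such that the corresponding weighted sum equals 1 on $\zeta^\alpha$ and 0 on the other monomials. Define
$$\hat\kappa_\alpha=\frac{\alpha!}{(-\tau)^{|\alpha|}}\sum_iw_{\alpha,i}\log\{\zeta_{i1}\cdots\zeta_{iq}\hat\Lambda(\tau\zeta_i)\}.\tag{3.3}$$
This estimates the cumulant $\kappa_\alpha$ of $b+U$, which is an entry of $b$ if $|\alpha|=1$ and an entry of $\Sigma$ if $|\alpha|=2$.

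The estimator is in closed form. It gives confidence intervals for the true entries, and hence a test for correlated errors.

**Theorem 3.1.** *Assume (E), $q\le2$ and $|\alpha|=2$. Let $\Sigma$ and $\tau$ depend on $n$ in such a way that $\tau^2\|\Sigma\|=O(1)$, $\tau^q/n\to0$ and $n\tau^{-2s-q}\to0$. Then $(\hat\kappa_\alpha-\kappa_\alpha)/\hat v\xrightarrow{d}N(0,1)$, where*
$$\hat v^2=\frac{(\alpha!)^2}{n^2\tau^4}\sum_{l=1}^n\Big\{\sum_iw_{\alpha,i}\frac{e^{-\tau\zeta_i^\top W_l}}{\hat\Lambda(\tau\zeta_i)}\Big\}^2 .$$

*Proof.* Let $\xi_i=e^{-\tau\zeta_i^\top W}/\Lambda_\theta(\tau\zeta_i)$. Then $E\xi_i=1$. By (3.1), $E\xi_i^4=O(\tau^{3q})$ and
$$E\xi_i\xi_j=\frac{\tau^q}{T(0)}\,e^{\tau^2\zeta_i^\top\Sigma\zeta_j}\prod_{k=1}^q\frac{\zeta_{ik}\zeta_{jk}}{\zeta_{ik}+\zeta_{jk}}+o(\tau^q).$$
The products form a Gram matrix of distinct exponentials, which is positive definite. The matrix with entries $e^{\tau^2\zeta_i^\top\Sigma\zeta_j}-1$ is positive semi-definite. Since $\sum_iw_{\alpha,i}=0$, the Schur product theorem shows that $\sum_iw_{\alpha,i}\xi_i$ is centred with variance of exact order $\tau^q$.

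By (3.2) and linearization of the logarithm, $\tau^2(\hat\kappa_\alpha-\kappa_\alpha)/\alpha!$ is the sample mean of this variable plus $O_P(\tau^q/n+\tau^{-s})$. The remainder is $o_P\{(\tau^q/n)^{1/2}\}$. The fourth moment bound gives both Lyapunov's condition and the consistency of the variance estimate. □

With $\tau\asymp1/\sigma$, Theorem 3.1 applies when $n\sigma^q\to\infty$ and $n\sigma^{2s+q}\to0$, and the error then has the optimal order. To cover all regimes we also use the transform at complex arguments.

**Theorem 3.2.** *Let $q\in\{1,2\}$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all $n$ and $\sigma\le1$, some estimator satisfies $\sup_{\theta\in\Theta}P(\|\hat\Sigma-\Sigma\|>Cr_q)\le\varepsilon$.*

Three lemmas are needed. Write $L=L_q$ and $h=h_q$, and let
$$D_\tau=\{z\in\mathbb C^q:\max_j|z_j-3\tau/2|\le\tau/2\},\qquad d_\tau(\theta)=\tau^q\sup_{z\in D_\tau}\big|e^{b^\top z}\{\hat\Lambda(z)-\Lambda_\theta(z)\}\big|.$$

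**Lemma 3.1.** *Let $\tau\ge\tau_0$ and $\theta\in\Theta$.*

*(i) $E_\theta\,d_\tau(\theta)\le C(\tau^q/n)^{1/2}e^{25M\sigma^2\tau^2}$.*

*(ii) There is a $c_0>0$ such that, for any data with $d_\tau(\theta)\le c_0$ and for $|\alpha|\in\{1,2\}$,*
$$|\hat\kappa_\alpha-\kappa_\alpha(\theta)|\le C\tau^{-|\alpha|}\{\tau^{-s}+d_\tau(\theta)\}.$$

*Proof.* By Cauchy's formula, the supremum over $D_\tau$ is at most $2^q$ times the mean modulus on the torus $|z_j-3\tau/2|=\tau$. On the torus, $x=\operatorname{Re}z$ lies in $[\tau/2,5\tau/2]^q$, and
$$E|e^{-z^\top(W-b)}|^2=e^{2x^\top\Sigma x}F(2x)\le C\tau^{-q}e^{50M\sigma^2\tau^2}.$$
This proves (i). For $z\in[\tau,2\tau]^q$ we have $e^{b^\top z}\Lambda_\theta(z)\ge F(z)\ge c\tau^{-q}$. Hence $\log\hat\Lambda(z)=\log\Lambda_\theta(z)+O\{d_\tau(\theta)\}$, and (ii) follows from (3.2). □

The next lemma provides test functions that resolve a corner at a scale finer than $1/\tau$. Let $\mathcal T$ be the set of functions $\Phi(y)=\prod_{j\le q}g_j(\sqrt{y_j})$, where each $g_j$ is even and has a smooth, compactly supported Fourier transform. Every such $\Phi$ is entire. Write $\Phi(y)=\sum_\alpha c_\alpha y^\alpha$, and let $\Phi_J$ be the sum over $\alpha\in\{0,\dots,J\}^q$.

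**Lemma 3.2.** *There are a finite set $\mathcal T_0\subset\mathcal T$ and constants $B,K_0\ge1$ with the following properties. In (i) and (ii), $\Phi\in\mathcal T_0$, the integer $m\geq 1$ is arbitrary, and $C_m$ does not depend on $\alpha$.*

*(i) $|c_\alpha|\le CB^{|\alpha|}/(2\alpha)!$, and $|\partial^\alpha\Phi(y)|\le C_m(1+|y|)^{-m}$ on $\mathbb R_+^q$.*

*(ii) If $0<\ell\le1$ and $J=\lceil K_0\ell^{-1/2}\rceil$, then $|\partial^\alpha(\Phi_J-\Phi)(y)|\le C_m\ell(1+|y|)^{-m}$ on $[0,M_1/\ell]^q$.*

*(iii) For all polynomials $P$ of degree less than $s$, and $R$ of degree at most 2 with $R(0)=0$,*
$$\max_{\Phi\in\mathcal T_0}\Big|\int_{\mathbb R_+^q}\{P\Phi+R(-\partial)\Phi\}\Big|\ge c(\|P\|+\|R\|).$$

*Proof.* We begin with (iii). Suppose that the integral vanishes for all $\Phi\in\mathcal T$. For $a>0$, cutting off the Fourier transform approximates $e^{-au^2}$ in the Schwartz topology by admissible functions $g$. Then $g(\sqrt y)$ and its first two derivatives converge to those of $e^{-ay}$, uniformly on $\mathbb R_+$ with any polynomial weight. For $y\ge1$ this is the chain rule. For $y\le1$ it follows from $g(\sqrt y)=\int\cos(t\sqrt y)\hat g(t)\,dt$ and the bound $|\partial_y^k\cos(t\sqrt y)|\le C_kt^{2k}$.

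The integral therefore vanishes for $\Phi(y)=e^{-\zeta^\top y}$ with $\zeta\in(0,\infty)^q$. This says that $\sum_\gamma\gamma!P_\gamma\zeta^{-\gamma}+R(\zeta)=0$, so $P=R=0$. The pairs $(P,R)$ form a finite-dimensional space, so finitely many $\Phi$ suffice and (iii) follows.

By the product structure, it is enough to prove (i) and (ii) for $q=1$. Let $\hat g$ be supported in $[-\sqrt B,\sqrt B]$. The cosine representation gives the bound on $c_j$. Integration by parts gives $|g(u)|\le C_m(1+|u|)^{-2m}e^{\sqrt B|\operatorname{Im}u|}$ for complex $u$. If $y\ge0$ and $|y'-y|=k$, then $|\operatorname{Im}\sqrt{y'}|\le\sqrt k$ and $1+|y'|\ge(1+y)/(1+k)$. Cauchy's estimate yields
$$|\Phi^{(k)}(y)|\le C_m\,k!\,k^{-k}(1+k)^me^{\sqrt{Bk}}(1+y)^{-m}.$$
The factor depending on $k$ is bounded, which proves (i).

On $[0,M_1/\ell]$, every derivative of $c_jy^j$ is bounded by
$$|c_j|(j+M_1/\ell)^j\le C\{2B(j+M_1/\ell)/j^2\}^j .$$
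For $j>J$ this is at most $Ce^{-j}$ if $K_0$ is large. Summing over $j>J$ and using $e^{-J}\le C_m\ell^{m+1}$ proves (ii). □

We now set
$$\tau=\frac{c_1\sqrt L}{\sigma},\qquad c_1=\frac1{20\sqrt M},\qquad\eta=\sigma^se^{-L/4},\tag{3.4}$$
so that $25M\sigma^2\tau^2=L/16$.

**Lemma 3.3.** *There is an $L_0$ such that the following holds for $L\ge L_0$. If $\theta,\tilde\theta\in\Theta$ satisfy $d_\tau(\theta)\le2\eta$ and $d_\tau(\tilde\theta)\le2\eta$ for the same data, then $\|\Sigma-\tilde\Sigma\|\le Ch^{s+2}$.*

*Proof.* Put
$$Q(z)=-(b-\tilde b)^\top z+\tfrac12z^\top(\Sigma-\tilde\Sigma)z,\qquad G(z)=e^{Q(z)}F(z)-\tilde F(z).$$
For large $L_0$ we have $\tau\ge\tau_0$ and $2\eta\le\min(c_0,\tau^{-s})$. Lemma 3.1(ii), applied to both parameters, gives
$$\|Q(\tau\,\cdot)\|\le C\tau^{-s}.\tag{3.5}$$
In particular $\tau|b-\tilde b|\le C$. Since $G(z)=e^{\tilde b^\top z-z^\top\tilde\Sigma z/2}\{\Lambda_\theta(z)-\Lambda_{\tilde\theta}(z)\}$, we obtain
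$$\sup_{D_\tau}|G|\le C\tau^{-q}\eta\,e^{L/16}.\tag{3.6}$$

*Step 1: expansion at scale $\ell$.* Let $0<\ell\le1/\tau$, let $\Phi\in\mathcal T_0$, and take $J$ from Lemma 3.2(ii). Let $z_0$ be the centre of $D_\tau$, and define
$$R(\zeta)=Q(\zeta/\ell),\qquad P(y)=T(\ell y)-\tilde T(\ell y),\qquad\Psi(y)=\Phi_J(y)e^{-\ell z_0^\top y},$$
$$V(\Phi)=\ell^{-q}\sum_{\alpha\in\{0,\dots,J\}^q}c_\alpha\ell^{-|\alpha|}(-\partial)^\alpha G(z_0).$$
The series $e^{Q(z)}e^{-z^\top x}=\sum_kQ(-\partial_x)^ke^{-z^\top x}/k!$ converges locally uniformly. Differentiating it in $z$ gives
$$V(\Phi)=\ell^{-q}\int\{e^{R(-\partial)}\Psi\}(x/\ell)\,\mu(dx)-\ell^{-q}\int\Psi(x/\ell)\,\tilde\mu(dx).$$

Assume $\|R\|\le1$. On $[0,M_1/\ell]^q$, Lemma 3.2 and Leibniz's rule give $|\partial^\alpha\Psi|\le C_m3^{|\alpha|}(1+|y|)^{-m}$ for all $\alpha$. Consequently
$$e^{R(-\partial)}\Psi=\Psi+R(-\partial)\Psi+O\{\|R\|^2(1+|y|)^{-m}\}.$$
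They also give $|\partial^\alpha(\Psi-\Phi)|\le C_m\ell\tau(1+|y|)^{-m}$ for $|\alpha|\le2$.

Fix a large $m$. Points $x$ outside $[0,1/M_1]^q$ contribute $O(\ell^s)$ to $V(\Phi)$. Inside this cube, (E) gives
$$f(\ell y)-\tilde f(\ell y)=P(y)+O(|\ell y|^s),\qquad f(\ell y)=T(0)+O(|\ell y|^{s\wedge1}).$$
Replacing $\Psi$ by $\Phi$ and extending the integral to the orthant, we find
$$V(\Phi)=\int_{\mathbb R_+^q}\{P\Phi+T(0)R(-\partial)\Phi\}+O\big\{\ell^s+\|R\|^2+(\ell\tau)^{s\wedge1}(\|P\|+\|R\|)\big\}.$$
By Lemma 3.2(iii), there is a $c_2\in(0,1]$ such that
$$\|R\|\le C\big\{\ell^s+\max_{\Phi\in\mathcal T_0}|V(\Phi)|\big\}\quad\text{whenever }\ell\tau\le c_2\text{ and }\|R\|\le c_2.\tag{3.7}$$

*Step 2: the size of $V(\Phi)$.* Cauchy's estimate, (3.6) and the inequality $j!/(2j)!\le1/j!$ give
$$|V(\Phi)|\le C\eta\,e^{L/16}(\ell\tau)^{-q}S^q,\qquad S=\sum_{j=0}^J\frac{u^j}{j!},\qquad u=\frac{2B}{\ell\tau}.$$
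Let $v=\sigma\sqrt L$, and suppose that $\ell\ge Kh$ for a constant $K\ge1$.

If $v\le1$, then $h\tau=c_1/L$, and $\log S\le u\le2BL/(c_1K)$.

If $v>1$, put $\lambda=\log(ev^2)$. Then $h=\lambda^2/L^2$, $h\tau=c_1\lambda^2/(vL)$ and $J\le2K_0L/(\sqrt K\lambda)$. From $S\le v^Je^{u/v}$ we get
$$\log S\le\frac{K_0L}{\sqrt K}+\frac{2BL}{c_1K}.$$

Fix $K$ so large that $\log S\le L/32$ in both cases. In both cases also $c_1L^{-3/2}\le h\tau\le C/L$. Since $h\ge\sigma L^{-2}$,
$$|V(\Phi)|\le C\sigma^sL^3e^{-L/8}\le Ch^s\le C\ell^s.\tag{3.8}$$

*Step 3: choice of $\ell$.* Take the smallest $\ell\ge Kh$ for which $\|Q(\cdot/\ell)\|\le c_2$. By (3.5), $\ell\tau\le C(L^{-1}+\tau^{-s/2})$. This is arbitrarily small for large $L_0$, because $\tau\ge c_1\sqrt L$. Then (3.7) and (3.8) give $\|R\|\le C\ell^s<c_2$. The minimality of $\ell$ and continuity force $\ell=Kh$. Hence $\|\Sigma-\tilde\Sigma\|\le2\ell^2\|R\|\le Ch^{s+2}$. □

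*Proof of Theorem 3.2.* Suppose first that $L>L_0$, and use (3.4). We may assume $n\sigma^{2s+q}\ge e^L/2$, so Lemma 3.1(i) gives $E_\theta d_\tau(\theta)\le CL^{1/2}e^{-3L/16}\eta$. After increasing $L_0$ according to $\varepsilon$, the true parameter satisfies $d_\tau(\theta)\le\eta$ with probability at least $1-\varepsilon$.

Fix a sequence in $\Theta$ along which $(b,\Lambda_\theta|_{D_\tau})$ is dense, using the supremum norm for the second component. Let $\hat\Sigma$ be the matrix of its first member with $d_\tau\le2\eta$, and zero if there is none. Lemma 3.3 bounds the error by $Ch^{s+2}\le Cr_q$.

Now let $L\le L_0$, so that $h\asymp\sigma$. If $n\sigma^q$ exceeds a large constant, use (3.3) with $\tau=\tau_0/\sigma$. By Lemma 3.1 and Markov's inequality, with probability at least $1-\varepsilon$ the error is at most $C\sigma^2\{\sigma^s+(n\sigma^q)^{-1/2}\}\le Cr_q$. Otherwise $r_q\asymp\sigma^2$, and $\hat\Sigma=0$ suffices. □

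*Proof of the upper bounds in Theorem 2.1 and of Corollary 2.1.* Apply Theorem 3.2 to the marginals. For $\rho_{jk}$, project the estimated variances onto $[\sigma^2/M,M\sigma^2]$, form the usual ratio, and use $r_1\le r_2$.

For the corollary, let $e$ be the inner unit normal of an edge. Near its lower endpoint, the density of $e^\top X$ is the integral of the joint density over a segment of positive length whose endpoints move affinely. It is therefore positive and $s$-Hölder there, so (E) holds with $q=1$. Thus $e^\top\Sigma e$ can be estimated at rate $r_1$. Three pairwise non-parallel normals determine $\Sigma$ linearly. □

**Remark 3.1.** The order of $\sigma$ need not be known when $n\sigma$ exceeds a constant depending on $\varepsilon$. Apply (3.3) to one coordinate at $\tau=2^k\tau_1$, $k\ge0$, where $\tau_1$ is a large constant. Let $\hat\tau$ be the first value with $\tau^2\hat\kappa_2\ge1$. Summing Lemma 3.1(i) over $\tau\le C/\sigma$ shows that, with probability at least $1-C(n\sigma)^{-1/2}$, all these statistics are within $1/2$ of $\tau^2\Sigma_{11}$. On that event $c/\sigma\le\hat\tau\le C/\sigma$. Hence $\hat\sigma=\min(1,C/\hat\tau)$ lies in $[\sigma,C'\sigma]$ and takes boundedly many values. Since $r_q(n,\hat\sigma)\le Cr_q(n,\sigma)$, a union bound gives the same rates with $\hat\sigma$ in place of $\sigma$.

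## 4. Lower bounds

We show that a change in $\Sigma$ acts on a uniform density only through the vertices of its support, and that this action can be imitated by a small smooth change of the density. The imitation uses the following kernels.

**Lemma 4.1.** *Let $m\ge1$ be an integer, $0<A\le1$ and $\ell=A/m^2$. There are functions $\Gamma_k\in C^{\lceil s\rceil}[0,\infty)$, $k\ge0$, supported in $[0,A]$, such that $\int\Gamma_kP=P^{(k)}(0)$ for every polynomial $P$ of degree at most $m$, and*
$$|\Gamma_k^{(j)}|\le(C/\ell)^{k+j+1}\qquad(0\le j\le\lceil s\rceil).$$

*Proof.* Let $r=\lceil s\rceil+1$. The Jacobi polynomials $\pi_i(t)={}_2F_1(-i,i+r+1;1;t)$ are orthogonal on $[0,1]$ for the weight $(1-t)^r$, with squared norms $1/(2i+r+1)$. The hypergeometric series gives $|\pi_i^{(k)}(0)|\le\{i(i+r+1)\}^k$.

For a monotone weight $w$, the product of $\sqrt w$ and an orthogonal polynomial has its largest modulus at the endpoint where $w$ is largest [14, Theorem 7.2]. Hence $(1-t)^{r/2}|\pi_i(t)|\le1$. Define
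$$\Gamma_k(x)=A^{-k-1}(1-x/A)_+^r\sum_{i=0}^m(2i+r+1)\pi_i^{(k)}(0)\pi_i(x/A).$$
Orthogonality gives the reproducing property, and the preceding bounds give the estimate for $j=0$. On $[0,A]$, $\Gamma_k$ is a polynomial of degree at most $m+r$. By Markov's polynomial inequality, each differentiation multiplies its supremum by at most $2(m+r)^2/A\le C/\ell$. □

*Proof of the lower bounds in Theorem 2.1.* It suffices to work in dimension $q$. The other coordinates can be taken independent and uniform, with independent $N(0,\sigma^2)$ errors. Let $f_0$ be the uniform density on $[0,1]^q$, let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density, and let $0<\delta\le\sigma^2/16$.

Under the first hypothesis, $X$ has density $f_0$. If $q=1$, the error variance is $\sigma^2+2\delta$, and we put $\mathcal D=\partial^2$ and $\alpha(k)=2k-1$. If $q=2$, both variances are $\sigma^2$ and the covariance is $\delta$, and we put $\mathcal D=\partial_1\partial_2$ and $\alpha(k)=(k-1,k-1)$. In both cases $|\alpha(k)|=2k-q$. By Fourier inversion, the error density is the uniformly convergent sum $\sum_k\delta^k\mathcal D^k\varphi_\sigma/k!$.

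For a vertex $v\in\{0,1\}^q$, let $x\mapsto x^v$ replace $x_j$ by $1-x_j$ whenever $v_j=1$. The fundamental theorem of calculus gives signs $e_{v,k}=\pm1$ such that, for smooth $\chi$ and $k\ge1$,
$$\int_{[0,1]^q}\mathcal D^k\chi=\sum_ve_{v,k}\,\partial^{\alpha(k)}\{\chi(x^v)\}\big|_{x=0}.\tag{4.1}$$
Define $\nu_v(\chi)=\sum_{k\ge1}e_{v,k}\delta^k\partial^{\alpha(k)}\chi(0)/k!$. The density of $W$ is then
$$p_0(w)=(f_0*\varphi_\sigma)(w)+\sum_v\nu_v\{\varphi_\sigma(w^v-\cdot)\}.$$

Under the second hypothesis, the error matrix is $\sigma^2I$, and $X$ has density $f_1(x)=1+\sum_vg_v(x^v)\ge1/2$ on $[0,1]^q$. The functions $g_v$ are chosen below. Write $p_1=f_1*\varphi_\sigma$.

*Step 1: a bound for the divergence.* Integrating only over $0\le x^v_j\le\sigma/(1+|w_j^v|/\sigma)$ shows that, for each $v$,
$$p_1(w)\ge c\,\sigma^q\varphi_\sigma(w^v)\prod_j(1+|w_j^v|/\sigma)^{-1}.$$
The Hermite polynomials satisfy
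$$\varphi_\sigma(w-x)=\varphi_\sigma(w)\sum_\alpha He_\alpha(w/\sigma)\frac{(x/\sigma)^\alpha}{\alpha!},$$
and, in one dimension, $\int He_k^2(t)(1+|t|)\varphi_1(t)\,dt\le k!(1+\sqrt{2k+1})\le2\cdot4^kk!$. The triangle inequality therefore gives
$$\Delta:=\Big\{\int\frac{(p_0-p_1)^2}{p_1}\Big\}^{1/2}\le C\sigma^{-q/2}\max_v\sum_\alpha\Big|\nu_v(x^\alpha)-\int g_vx^\alpha\Big|\frac{(2/\sigma)^{|\alpha|}}{\sqrt{\alpha!}}.\tag{4.2}$$
The moment $\nu_v(x^\alpha)$ vanishes unless $\alpha=\alpha(k)$ for some $k$. Since $\sqrt{\alpha(k)!}\le2^kk!$,
$$|\nu_v(x^{\alpha(k)})|\frac{(2/\sigma)^{2k-q}}{\sqrt{\alpha(k)!}}\le\sigma^q(8\delta/\sigma^2)^k.\tag{4.3}$$

If $n\Delta^2\le\log2$, the chi-squared divergence between the two samples is at most 1, so their total variation distance is at most $1/2$. Every estimator then has error at least $\delta/2$ with probability at least $1/4$ under one of the hypotheses. It remains to find the largest admissible $\delta$. Below, $a\in(0,1)$ is a small constant.

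*Step 2: the sampling term.* Take $g_v=0$. By (4.2) and (4.3), $\Delta\le C\sigma^{q/2}\delta/\sigma^2$. We may therefore take
$$\delta=a\sigma^2\min\{1,(n\sigma^q)^{-1/2}\}.$$

*Step 3: the smoothness term.* Let $m\ge1$, and put
$$A=\frac{\min(1,\sigma\sqrt m)}{30},\qquad\vartheta=\frac A{\sigma\sqrt m},\qquad\ell=\frac A{m^2},\qquad\delta=a\ell^{s+2},$$
$$g_v(x)=\sum_{k\ge1}e_{v,k}\frac{\delta^k}{k!}\prod_{j=1}^q\Gamma_{\alpha_j(k)}(x_j).$$
By Lemma 4.1, $|\partial^\gamma g_v|\le Ca\ell^{s-|\gamma|}$ for $|\gamma|\le\lceil s\rceil$. Interpolating between the last two orders shows that $g_v$ has $s$-Hölder norm at most $Ca$. Moreover $\int g_vx^\alpha=\nu_v(x^\alpha)$ for $|\alpha|\le m$. In particular $\sum_v\int g_v=0$, by (4.1) with $\chi=1$. Thus $f_1$ is a density of the required class when $a$ is small.

Only terms with $|\alpha|>m$ remain in (4.2). We have $\vartheta\le1/30$ and $\ell\le\vartheta\sigma$, so $\delta/\sigma^2\le a\sigma^s\vartheta^2$. By (4.3), the remaining moments of $\nu_v$ contribute at most $Ca\sigma^{s+q}(3\vartheta)^m$ to the sum.

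For the moments of $g_v$, use $|\int g_vx^\alpha|\le Ca\sigma^sA^{|\alpha|+q}$ and $\alpha!\ge(m/6)^{|\alpha|}$. They contribute at most
$$Ca\sigma^s(\sigma\sqrt m)^q\sum_{j>m}(j+1)(5\vartheta)^j\le Ca\sigma^{s+q}(10\vartheta)^m.$$
With $L=L_q$, it follows that
$$n\Delta^2\le Ca^2e^L(10\vartheta)^{2m}=Ca^2e^L\{9\max(1,\sigma^2m)\}^{-m}.$$

If $\sigma^2L\le1$, take $m=\lceil L\rceil$. Then $\ell\asymp\sigma L^{-3/2}$.

If $\sigma^2L>1$, put $\lambda=\log(e\sigma^2L)\le L$ and take $m=\lceil2L/\lambda\rceil$. Then $\sigma^2m\ge2e^{\lambda-1}/\lambda\geq 2$, so $9\sigma^2m\ge e^{\lambda/2}$ and $\ell\asymp\lambda^2/L^2$.

In both cases $n\Delta^2\le Ca^2$ and $\ell\asymp h_q$. Hence $\delta\asymp h_q^{s+2}$ is admissible.

The larger of the values from Steps 2 and 3 is at least $cr_q$. For $q=2$, the two correlations differ by $\delta/\sigma^2$, which proves the statement on $\rho_{jk}$. □

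Both hypotheses have the same support, and for $q=2$ they have the same error variances. Knowledge of the support and of the variances would therefore not improve the rate for the correlation.

## 5. Regression based on SIMEX and the estimated variance matrix

Let $Y$ collect the response and any error-free covariates. The law of $(X,Y)$ is fixed, $X$ has a density in $\mathcal F$, and $U$ is independent of $(X,Y)$. The noise level $\sigma=\sigma_n\le1$ may depend on $n$. We make the following assumption on the estimating function.

**(R)** The function $\psi(x,y,\beta)\in\mathbb R^k$ is infinitely differentiable in $(x,\beta)$, where $\beta$ ranges over a compact convex set $\mathcal B\subset\mathbb R^k$. The function and each of its derivatives have a bound $e(y)(1+|x|)^m$ with $Ee(Y)^2<\infty$, where $e$ and $m$ may depend on the derivative. The equation $E\psi(X,Y,\beta)=0$ has a unique solution $\beta_0$, which is interior and has a nonsingular Jacobian $H$.

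The smoothness and moment requirements hold for linear and logistic regression when $Y$ has all moments. The regression model need not be correctly specified.

The estimator associated with an estimating function minimizes the Euclidean norm of its sample mean over $\mathcal B$. Let $\hat\beta_X$ be the infeasible estimator based on the error-free data. It satisfies
$$\hat\beta_X=\beta_0-H^{-1}\bar\psi+o_P(n^{-1/2}),\qquad\bar\psi=n^{-1}\sum_l\psi(X_l,Y_l,\beta_0).$$

For SIMEX, we project the estimated matrix onto the positive semi-definite cone. Let $\hat\beta(\lambda)$ be computed from $W_l+(\lambda\hat\Sigma)^{1/2}Z_l$, with independent standard normal vectors $Z_l$, and averaged over a fixed number of runs. Fit a polynomial of degree $J$ by least squares on a fixed grid of at least $J+1$ distinct values $\lambda\ge0$. Its value at $\lambda=-1$ is $\hat\beta_{\rm SIMEX}$.

Let $S_X$ and $S_W$ be the sample variance matrices of the $X_l$ and the $W_l$, and recall $\sigma_n^*$ from (1.2).

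**Theorem 5.1.** *Assume (1.1) with $\Sigma\in\mathcal S(\sigma_n)$.*

*(i) Suppose that (R) holds, $J>s/2$ and $\sigma_n/\sigma_n^*\to0$. With $\hat\Sigma$ from Section 3, computed with $\varepsilon=\varepsilon_n\to0$ sufficiently slowly,*
$$\hat\beta_{\rm SIMEX}-\hat\beta_X=o_P(n^{-1/2}).$$

*(ii) An estimator $\hat V$ based on $W_1,\dots,W_n$ with $\hat V-S_X=o_P(n^{-1/2})$, uniformly over $\mathcal F\times\mathcal S(\sigma_n)$, exists if and only if $\sigma_n/\sigma_n^*\to0$.*

*(iii) If $\sigma_n/\sigma_n^*\to\infty$, no estimator of $\operatorname{Var}(X)$ is uniformly $\sqrt n$-consistent over this class.*

For instance, the quadratic extrapolant used in [8] reaches the threshold for every $s<4$. The proof uses a standard empirical process argument, which we isolate.

**Lemma 5.1.** *Assume (R). Let $g_{t,\beta}$ be functions of one i.i.d. vector containing $(X,Y)$, indexed by $\beta\in\mathcal B$ and by $t$ in a Euclidean ball centred at zero, and possibly depending on $n$. Suppose that $g$ and $\partial_\beta g$ are Lipschitz in $(t,\beta)$, with Lipschitz constants bounded in $L^2$. Suppose also that, for each $\beta$, their values at $t=0$ converge in $L^2$ to $\psi(X,Y,\beta)$ and $\partial_\beta\psi(X,Y,\beta)$. If $\hat t\to0$ in probability, the estimator $\hat\beta$ associated with $g_{\hat t,\beta}$ is consistent, and*
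$$Eg_{t,\beta}\big|_{(t,\beta)=(\hat t,\hat\beta)}=-\bar\psi+o_P(n^{-1/2}).$$

*Proof.* We use the maximal inequality for Lipschitz classes [15, Example 19.7 and Corollary 19.35]. It shows that the empirical processes of $g$ and $\partial_\beta g$ are uniformly $O_P(1)$, and that their expected oscillation on a ball of radius $\delta$ is $O(\delta)$.

The sample means at $t=\hat t$ therefore converge, uniformly in $\beta$, to $E\psi$ and $E\partial_\beta\psi$. Hence $\hat\beta$ is consistent. With probability tending to one it is an interior minimizer with a nonsingular Jacobian, and thus an exact root. By the oscillation bound and $L^2$ convergence, the empirical process at $(\hat t,\hat\beta)$ equals $\sqrt n\,\bar\psi+o_P(1)$. □

*Proof of Theorem 5.1.* The sampling term of $r_q$ is $\sigma_n^{2-q/2}n^{-1/2}$, which is $o(n^{-1/2})$ whenever $\sigma_n\to0$. If $\sigma_n\le n^{-1/(2s+3)}$, then $\sqrt n\,h_q^{s+2}\to0$. Otherwise $L_q\asymp\log n$, and
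$$\sqrt n\,h_q^{s+2}\asymp(\sigma_n/\sigma_n^*)^{s+2}\ \text{ if }\sigma_n^2L_q\le1,\qquad h_q\ge L_q^{-2}\ \text{ if }\sigma_n^2L_q>1.\tag{5.1}$$
Thus $\sigma_n/\sigma_n^*\to0$ implies $\sqrt n\,r_2\to0$. Theorem 2.1 then gives $\hat\Sigma-\Sigma=o_P(n^{-1/2})$, uniformly.

(i) For positive semi-definite $\Omega$, let $m(\beta,\Omega)=E\psi(X+\Omega^{1/2}Z,Y,\beta)$. Taylor's theorem gives, uniformly in $\beta$,
$$m(\beta,\Omega)=m_J(\beta,\Omega)+O(\|\Omega\|^{J+1}),\qquad m_J(\beta,\Omega)=\sum_{j=0}^J\frac1{j!}E\big(\tfrac12\partial_x^\top\Omega\,\partial_x\big)^j\psi(X,Y,\beta).$$
The function $m_J$ is smooth and is defined for all symmetric $\Omega$. By the implicit function theorem, there is a smooth $\beta(\Omega)$ near zero with $\beta(0)=\beta_0$ and $m_J\{\beta(\Omega),\Omega\}=0$. Let $\beta_J(\Omega)$ be its Taylor polynomial of degree $J$ at zero.

Put $\Omega_\lambda=\Sigma+\lambda\hat\Sigma$. Since $2J+2>s+2$, we have $\|\Omega_\lambda\|^{J+1}=o_P(n^{-1/2})$. Apply Lemma 5.1 with $g_{t,\beta}=\psi(X+U+tZ,Y,\beta)$ and $\hat t=(\lambda\hat\Sigma)^{1/2}$. In each run it gives $m_J\{\hat\beta(\lambda),\Omega_\lambda\}=-\bar\psi+o_P(n^{-1/2})$. Therefore
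$$\hat\beta(\lambda)=\beta_J(\Sigma+\lambda\hat\Sigma)-H^{-1}\bar\psi+o_P(n^{-1/2}).$$
The first two terms on the right form a polynomial in $\lambda$ of degree at most $J$, which the extrapolation reproduces exactly. At $\lambda=-1$ we have $\beta_J(\Sigma-\hat\Sigma)=\beta_0+o_P(n^{-1/2})$. This proves (i).

(ii) A variance calculation gives $S_W-S_X-\Sigma=O_P(\sigma_n/\sqrt n)$, uniformly. If $\sigma_n/\sigma_n^*\to0$, we can take $\hat V=S_W-\hat\Sigma$. Otherwise $\sigma_n\ge c\sigma_n^*$ along a subsequence. There (5.1) gives $r_1\ge cn^{-1/2}$ and $\sigma_n/\sqrt n=o(r_1)$. If $\hat V$ existed, $S_W-\hat V$ would estimate $\Sigma$ with error $o_P(r_1)$, contradicting Theorem 2.1.

(iii) Here $\sqrt n\,r_1\to\infty$, while $S_X-\operatorname{Var}(X)=O_P(n^{-1/2})$ uniformly. A uniformly $\sqrt n$-consistent $\hat V$ would give the same contradiction. □

We finally drop normality. Suppose only that, for a given $\varepsilon>0$,
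$$EU=0,\qquad Ee^{|U|/\sigma_n}\le M,\qquad\sigma_n\le n^{-1/(2s+4)-\varepsilon}.\tag{5.2}$$
The law of $U$ is otherwise unknown, and its coordinates may be arbitrarily dependent. Take $\tau=n^{1/(2s+4)}\log n$ and an integer $N\ge\max\{s+2,1/(2\varepsilon)\}$. For $2\le|\alpha|<s+2$, compute $\hat\kappa_\alpha$ by (3.3) from the coordinates on which $\alpha$ is nonzero. Let $\hat t_\alpha$ be the coefficient of $\xi^\alpha$ in $\exp(-\sum_\gamma\hat\kappa_\gamma\xi^\gamma/\gamma!)$, where $\gamma$ runs over the same range. Following [5], let $\hat\beta_c$ be the estimator associated with
$$\psi(W,Y,\beta)+\sum_{2\le|\alpha|<s+2}\hat t_\alpha\,\partial_x^\alpha\psi(W,Y,\beta).\tag{5.3}$$

**Theorem 5.2.** *If $X$ has a density in $\mathcal F$, and (R) and (5.2) hold, then $\hat\beta_c-\hat\beta_X=o_P(n^{-1/2})$.*

*Proof.* By (5.2), $\log Ee^{-z^\top U}$ is analytic and bounded for $|z|\le c/\sigma_n$. Hence $\kappa_\alpha=O(\sigma_n^{|\alpha|})$ for $|\alpha|\ge2$. For $|z|\le C\tau$, its Taylor remainder after degree $N$ is $O\{(\sigma_n\tau)^{N+1}\}=O(\tau^{-s})$. So (3.2) remains true with the Taylor polynomial of $\log Ee^{-z^\top(b+U)}$ in place of its first two terms.

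Let $q\le|\alpha|<s+2$ be the number of coordinates used. By (3.1), the relative variance of $\hat\Lambda(\tau\zeta_i)$ is $O(\tau^q/n)$, which tends to zero. Thus
$$\hat\kappa_\alpha-\kappa_\alpha=O_P\big(\tau^{-|\alpha|-s}+\tau^{q/2-|\alpha|}n^{-1/2}\big)=o_P(n^{-1/2}).$$
Let $t_\alpha$ be the coefficients formed from the true cumulants. Then $t_\alpha=O(\sigma_n^{|\alpha|})$ and $\hat t_\alpha-t_\alpha=o_P(n^{-1/2})$.

Consider (5.3) with the coefficients $t_\alpha$, expand each term in $U$, and take expectations. All terms of total order between 1 and $\lceil s\rceil+1$ cancel, because $1+\sum t_\alpha\xi^\alpha$ is the reciprocal of the moment series of $U$ up to that order. The expectation is therefore $E\psi(X,Y,\beta)+O(\sigma_n^{s+2})$, uniformly in $\beta$, and $\sigma_n^{s+2}=o(n^{-1/2})$. Replacing $t$ by $\hat t$ changes it by $o_P(n^{-1/2})$.

Lemma 5.1 now gives $E\psi(X,Y,\beta)|_{\beta=\hat\beta_c}=-\bar\psi+o_P(n^{-1/2})$. The result follows by linearizing at $\beta_0$. □

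## 6. Discussion and future research

The two empirical findings of [8] have a common source. An error correlation is visible only in about $n\sigma^2$ observations, so its relative error is large. A regression correction, however, depends on the absolute error in the covariance. The sampling part of that error is only $\sigma/\sqrt n$, which is negligible for small noise. What ultimately limits the correction is the smoothness of the density at the boundary, and this determines the threshold (1.2).

The results have several limitations. They require a density that jumps at the boundary, and the estimators use the smoothness $s$ and, except for (3.3), the bound $M$. We have not given an efficient algorithm for the estimator of Theorem 3.2, although the closed-form estimator (3.3) is already rate-optimal when $n\sigma^q$ is large and $n\sigma^{2s+q}$ is bounded. The converse in Theorem 5.1 rules out methods that work for all smooth estimating equations. A particular, correctly specified regression model may contain additional information about $\Sigma$.

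Natural next steps are densities that vanish at the boundary, adaptation to $s$, and exact efficiency constants. It also remains open whether the Bernstein likelihood estimator of [8], with its degree selected by BIC, attains the rates of Theorem 2.1.
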